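\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Rent}{\mathrm{Rent}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Optimal Consistency--Robustness Tradeoff\\ for Multidimensional Screening with Unreliable Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller holds a private signal that is either accurate (equal to the buyer's type) or hallucinatory (an independent draw from the prior). Only the buyer knows which. For one item, Tang, Tao, and Wang found the optimal worst-case tradeoff between the revenues in these two regimes. We prove that the same tradeoff is achievable for a quasilinear buyer with any finite set of outcomes and any bounded prior, under the same interim participation constraints. This covers any number of items, correlated combinatorial valuations, and production costs. The proof rests on a sharp bound on the revenue needed to remove information rent. The same argument shows that every revenue-optimal menu leaves the buyer utility at least $t>0$ with probability at most $\opt/(\opt+t)$.

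We then give tight guarantees for Bayesian incentive compatible auctions with independent, finitely supported multidimensional types and downward-closed feasibility. If signals are accurate independently with known probabilities, the seller earns a $0.822$ fraction of what he could earn by knowing which ones are accurate. Without such probabilities, one mechanism matches the informed seller's revenue from accurately predicted bidders plus half of his revenue from the others.
\end{abstract}

\section{Introduction}

We consider a seller who has several goods and a prediction of how the buyer values them. A model trained on her history can predict which goods she wants, which she regards as substitutes, and how much she would pay. With too little data, the same model describes a plausible customer who has nothing to do with her. The seller cannot tell these two outputs apart.

Tang, Tao, and Wang~\cite{TTW} observed that the buyer often knows which case she is in, since she knows what data she has shared. A seller who keeps the prediction private can exploit this knowledge. For a single item, they determined how much of the optimal revenue can be preserved under hallucination while a $C$ fraction of the buyer's value is extracted under an accurate prediction. The answer is
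\begin{equation}\label{eq:frontier}
R^\star(C)\triangleq\inf_{\beta>0}R_\beta(C),
\qquad
R_\beta(C)\triangleq(1+\beta)-C\beta(1+\beta)\ln\bigl(1+\tfrac1\beta\bigr).
\end{equation}
This curve passes through $(1,\frac12)$ and meets the diagonal at about $0.822$.

Their analysis represents a single-item mechanism as a random posted price. No such representation is available for two items. Optimal menus may contain infinitely many lotteries~\cite{DDT}, and optimal revenue may fall when values rise~\cite{HR}. For correlated values, neither bundling nor separate selling guarantees any constant fraction of the optimum~\cite{BCKW,HN}. Applying the single-item theorem to the grand bundle, or item by item, therefore gives no constant robustness. This leads to our question:
\begin{quote}
Does unreliable information cost the seller more when types are multidimensional?
\end{quote}
We show that, in the worst case, it does not.

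\subsection{Our Model}

We keep the information structure of~\cite{TTW} and replace the item by an arbitrary finite set of outcomes, such as all bundles of several goods. The buyer's type $v$ assigns a value to each outcome. The prior $F$ is commonly known and has bounded support. The seller privately sees a signal $s$, and the buyer privately knows which of two regimes holds.
\begin{itemize}
\item In the \emph{accurate} regime, $s=v$. A mechanism is \emph{$C$-consistent} if every type pays at least $C\cdot W(v)$, where $W(v)$ is the full surplus.
\item In the \emph{hallucinatory} regime, $s$ and $v$ are independent draws from $F$. A mechanism is \emph{$R$-robust} if it earns at least $R\cdot\opt(F)$, where $\opt(F)$ is the optimal revenue of a randomized mechanism that has no signal.
\end{itemize}
As in~\cite{TTW}, the buyer is risk neutral, and her incentive compatibility (IC) and individual rationality (IR) constraints hold in expectation over a signal that she does not observe.

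\subsection{Our Results}

Our main result is that a single item is the worst case among all these screening problems.

\begin{theorem}[Optimal Consistency--Robustness Tradeoff]\label{thm:main}
Consider one buyer, a finite outcome set, and any prior on a compact type space. For every $C\in[0,1]$, there is an IC and IR mechanism that is $C$-consistent and $R^\star(C)$-robust. No larger robustness can be guaranteed for all priors.
\end{theorem}

The last sentence is the single-item impossibility result of~\cite{TTW}; our contribution is achievability. The theorem also holds for profit when outcomes have production costs.

The proof relies on a statement about ordinary screening, with no signal in it. For a menu $M$, let $\Rev(M)$ be its revenue and $u_M(v)$ the utility, or \emph{rent}, that it leaves to type $v$.

\begin{theorem}[The Cost of Removing Rent]\label{thm:rent}
In the setting of Theorem~\ref{thm:main}, the following hold.
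\begin{enumerate}
\item[(a)] For every $\beta\ge0$ and every Borel set $S$ of types with $F(S)=q>0$,
\[
\sup_{s\in S}\ \sup_M\ \bigl[\Rev(M)-\beta\,u_M(s)\bigr]\ \ge\ \frac{(1+\beta)\,q}{q+\beta}\cdot\opt(F).
\]
\item[(b)] For every revenue-optimal menu $M$ and every $t>0$,
\[
\P_{v\sim F}\bigl[u_M(v)\ge t\bigr]\ \le\ \frac{\opt(F)}{\opt(F)+t}.
\]
\end{enumerate}
Both bounds are attained by single-item priors with at most two values.
\end{theorem}

For one item, part (b) follows because raising the monopoly price by $t$ is unprofitable. For a general menu, adding $t$ to every price may drive away the buyers who pay the most, and that argument gives only $\opt(F)/t$.

\paragraph{Technical Overview.}
Our proof has two steps.

\emph{Step 1: Putting a price on rent.} We let the signal $s$ select a menu $M$. An accurately predicted buyer can claim that the signal is a hallucination and collect $u_M(s)$. Consistency can be achieved whenever the \emph{average} of this rent fits within a budget. Dualizing the budget produces the objective in Theorem~\ref{thm:rent}(a). Integrating that bound over $q\in[0,1]$ yields the logarithm in~\eqref{eq:frontier}.

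\emph{Step 2: Lowering rent in an arbitrary menu.} We replace every option by two copies. One has the same allocation and a markup that decreases with the original price. The other scales down both allocation and price, and cheaper options are scaled down more. In either family, no buyer gains by moving to a copy of a cheaper option. A tangency between the two families makes every type in $S$ choose a marked-up copy, while the scaled copies limit the loss from everyone else. Both operations depend on an option only through its price, so the geometry of the type space plays no role.

\paragraph{Multiple Bidders.}
Auctions with several bidders are proposed as an open direction in~\cite{TTW}. We treat \emph{finite downward-closed environments}: types are independent across bidders, each prior has finite support with at least two points, and any bidder's allocation can be withheld without affecting the others. Combinatorial auctions with arbitrary valuations are an example. Mechanisms are Bayesian incentive compatible (BIC) and interim IR. The benchmark is an \emph{informed} seller who also sees which signals are accurate.

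\begin{theorem}\label{thm:bayes}
In a finite downward-closed environment, suppose that bidder $i$'s signal is accurate with known probability $\gamma_i\in(0,1)$, independently of the types and of the other regimes. Each bidder knows her own type and regime. Then some BIC and interim IR mechanism earns at least $\min_i\rho(\gamma_i)$ times the informed seller's optimal revenue, where
\[
\rho(\gamma)\triangleq\Bigl(1-\gamma+\frac{\gamma}{1-\gamma}\ln\frac1\gamma\Bigr)^{-1},
\qquad \min_\gamma\rho(\gamma)=0.822\ldots
\]
The factor $\rho(\gamma)$ is optimal for every $\gamma$.
\end{theorem}

\paragraph{Perfect Consistency.}
For $C=1$ there is a simple mechanism: keep the optimal menu and impose a \emph{minimum spend} that leaves the predicted type no rent. Its multi-bidder version needs no accuracy probabilities. Call the set $A$ of accurately predicted bidders, together with their types, a \emph{scenario}.

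\begin{theorem}\label{thm:perfect}
Every finite downward-closed environment has a single mechanism that is BIC and interim IR in every scenario and has the following guarantee. Fix a scenario and any informed mechanism for it. If that mechanism gives total expected value $W_A$ to the bidders in $A$ and collects expected payment $P$ from the others, then ours earns at least $W_A+P/2$. The factor $1/2$ is optimal.
\end{theorem}

In particular, the mechanism extracts the maximum welfare when all signals are accurate, and at least half of the optimal BIC revenue when none is.

\subsection{Related Work}

\paragraph{Unreliable and Private Signals.}
The closest work is~\cite{TTW}. We take from it the model, the curve $R^\star$, and the hard single-item priors. We also use two of its devices: fining a false claim to know the signal, and adding signal-dependent transfers of mean zero. Lobel, Moreira, and Mouchtaki~\cite{LMM} study auctions with scalar values whose signals are hallucinated with known probability. Cr\'emer and McLean~\cite{CM} extract the full surplus using private correlated information. Their condition fails here, because all hallucinatory types hold the same belief about the signal. Private samples are used for single-item prior-independent pricing in~\cite{FHL,TTW2}.

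\paragraph{Mechanism Design with Predictions.}
Consistency and robustness come from Lykouris and Vassilvitskii~\cite{LV} and entered mechanism design through~\cite{ABGOT,XL}. Balcan, Prasad, and Sandholm~\cite{BPS} allow multidimensional types and general predictions. Their main guarantees are prior-free and depend on the prediction error, whereas ours compete with the optimal Bayesian revenue when the prediction is uninformative.

\paragraph{Multidimensional Mechanism Design.}
Perturbing a menu so that buyers do not drift toward cheap options is a familiar idea~\cite{BBHM,MP}. The pair of perturbations used here, and Theorem~\ref{thm:rent}, are new to our knowledge. Equal-revenue bounds on rent underlie buyer-optimal information design for one item~\cite{RS,CS}; Deb and Roesler~\cite{DR} study that design problem for several items. Our auctions use surrogate types as in~\cite{HKM,BH,DW}, and single-buyer problems with ex ante supply constraints as in Alaei~\cite{Alaei}.

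\section{Preliminary}\label{sec:prelim}

Let $\Omega$ be a finite set of outcomes and let $X=\{x\in\R_{\ge0}^\Omega:\sum_\omega x_\omega\le1\}$ be the set of lotteries. The remaining probability goes to no trade. The type space $V\subset\R^\Omega$ is compact, and $F$ is a Borel probability measure on $V$. Type $v$ gets utility $v\cdot x-t$ from lottery $x$ at price $t$. Put
\[
W(v)\triangleq\max_{x\in X}v\cdot x,\qquad K\triangleq\max_{v\in V}W(v).
\]
Values may be negative. Production costs $c\in\R^\Omega$ are therefore covered by replacing $v$ with $v-c$ and $t$ with $t-c\cdot x$.

\paragraph{Mechanisms.}
The buyer reports a type and a regime $r\in\{\sA,\sH\}$. A mechanism consists of bounded Borel maps $x(s,v,r)\in X$ and $p(s,v,r)\in\R$. It is IC and IR if, for all $v,v'\in V$ and both values of $r$,
\begin{align*}
v\cdot x(v,v,\sA)-p(v,v,\sA)&\ge\max\bigl\{0,\ v\cdot x(v,v',r)-p(v,v',r)\bigr\},\\
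\E_{s\sim F}[v\cdot x(s,v,\sH)-p(s,v,\sH)]&\ge\max\bigl\{0,\ \E_{s\sim F}[v\cdot x(s,v',r)-p(s,v',r)]\bigr\}.
\end{align*}
Consistency requires $p(v,v,\sA)\ge C\,W(v)$ for all $v\in V$. Robustness requires $\E[p(s,v,\sH)]\ge R\,\opt(F)$. Unless stated otherwise, $s$ and $v$ inside an expectation are independent draws from $F$.

If $F$ is a point mass, offering an efficient outcome for $s$ at price $W(s)$ achieves $C=R=1$. When constructing mechanisms we may therefore assume that $\bar f\triangleq\max_vF(\{v\})<1$. We answer a report $(v',\sA)$ with $v'\ne s$ by no trade and a fine of $K/(1-\bar f)$. Since we charge a nonnegative price when $v'=s$, every false report of the form $(v',\sA)$ then has expected utility at most zero. Truthful buyers never pay the fine.

\paragraph{Menus.}
A \emph{menu} is a compact set $M\subset X\times[0,\infty)$ containing $(0,0)$. Let $u_M(v)=\max_{(x,t)\in M}(v\cdot x-t)$. Type $v$ picks an optimal option $(x_M(v),p_M(v))$, breaking ties toward the highest price and then lexicographically. Write $\Rev(M)=\E[p_M(v)]$.

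We have $\opt(F)=\sup_M\Rev(M)$. Indeed, given an IC and IR mechanism without a signal, take the closure of its options with nonnegative prices and add $(0,0)$. Every type pays at least as much in this menu as before.

Options priced above $K$ are never chosen and can be deleted. The set $\cM$ of menus with prices at most $K$ is compact in the Hausdorff metric. The function $u_M(v)$ is jointly continuous and is $1$-Lipschitz in $v$ for the supremum norm. The set of optimal options has a closed graph. Hence the choice above is Borel in $(M,v)$, and $p_M(v)$ is upper semicontinuous. By Fatou's lemma $\Rev$ is upper semicontinuous on $\cM$, so an optimal menu exists.

\section{Perfect Consistency through a Minimum Spend}\label{sec:perfect}

Perfect consistency calls for a menu that leaves the predicted type $s$ no rent. A natural attempt is to add an entry fee $u_M(s)$ to the optimal menu. This can lose almost everything, since the revenue may come from rare types who have no rent and leave at any positive fee. A minimum spend avoids the problem because it does not touch expensive options.

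For a menu $M$ and a number $\theta\ge0$, define
\[
M^\theta\triangleq\{(x,\max\{t,\theta\}):(x,t)\in M\}\cup\{(0,0)\},
\qquad
\tau(v)\triangleq\max\{v\cdot x:(x,t)\in M,\ v\cdot x\ge t\}.
\]
Thus $\tau(v)$ is the highest value among the options that $v$ is willing to buy. It is upper semicontinuous, and $\tau(v)\ge p_M(v)$.

\begin{proposition}\label{prop:spend}
For every menu $M$, we have $u_{M^{\tau(s)}}(s)=0$ for all $s\in V$, and
\[
\E_{s\sim F}\bigl[\Rev(M^{\tau(s)})\bigr]\ge\tfrac12\Rev(M).
\]
\end{proposition}

\begin{proof}
Every $(x,t)\in M$ satisfies $s\cdot x<t$ or $s\cdot x\le\tau(s)$. This gives the first claim.

Suppose that $\tau(v)\ge\theta$. We show that $v$ pays at least $\max\{p_M(v),\theta\}$ in $M^\theta$. If $p_M(v)\ge\theta$, her original option is unchanged and remains optimal. Otherwise, note that the option defining $\tau(v)$ gives her nonnegative utility after repricing. Some repriced option is therefore optimal, and it costs at least $\theta$.

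Taking $\theta=\tau(s)\ge p_M(s)$ gives
\[
\E\bigl[\Rev(M^{\tau(s)})\bigr]
\ge\E\bigl[\ind[\tau(v)\ge\tau(s)]\cdot\max\{p_M(v),p_M(s)\}\bigr]
\ge\tfrac12\,\E\bigl[\max\{p_M(v),p_M(s)\}\bigr],
\]
where the last step uses the symmetry between $s$ and $v$. The right side is at least $\frac12\Rev(M)$.
\end{proof}

Now take $M$ optimal. Sell an efficient outcome at price $W(s)$ to a buyer who reports $(s,\sA)$, and give a buyer who reports $(v,\sH)$ the choice of $v$ from $M^{\tau(s)}$. Together with the fine, this is an IC and IR mechanism that is $1$-consistent and $\frac12$-robust.

\section{The Optimal Tradeoff (Theorems~\ref{thm:main} and~\ref{thm:rent})}\label{sec:main}

Section~\ref{sec:budget} reduces consistency to a budget on rent. Section~\ref{sec:rent} bounds the cost of lowering rent, and Section~\ref{sec:worst} derives the frontier. Section~\ref{sec:hard} gives the matching examples.

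\subsection{Consistency as a Budget on Rent}\label{sec:budget}

A \emph{policy} is a Borel probability measure $\pi$ on $V\times\cM$ with first marginal $F$. It describes a random menu selected by the signal. Define
\[
\Rev(\pi)\triangleq\E_{(s,M)\sim\pi}[\Rev(M)],\qquad
\Rent(\pi)\triangleq\E_{(s,M)\sim\pi}[u_M(s)].
\]

\begin{lemma}\label{lem:implement}
If $\Rent(\pi)\le(1-C)\,\E[W(s)]$, then some IC, IR, and $C$-consistent mechanism earns at least $\Rev(\pi)$ in the hallucinatory regime.
\end{lemma}

\begin{proof}
Fix a conditional distribution $\pi(\cdot\mid s)$, defined for all $s\in V$, and let $\bar u(s)=\E_{M\sim\pi(\cdot\mid s)}[u_M(s)]$. Define a fee
\[
\varphi(s)\triangleq\bar u(s)-(1-C)W(s)+\Delta,
\qquad
\Delta\triangleq(1-C)\,\E[W(s)]-\Rent(\pi)\ge0.
\]
The fee may be negative, and its mean is zero. On report $(s,\sA)$, sell an efficient outcome at price $C\,W(s)$. On report $(v,\sH)$, draw $M\sim\pi(\cdot\mid s)$, allocate $x_M(v)$, and charge $p_M(v)+\varphi(s)$. Fine all other reports.

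For every $s$, the true type is optimal among reports with regime $\sH$, since neither the menu nor the fee depends on the reported type. A truthful hallucinatory buyer has nonnegative expected utility because $\E[\varphi(s)]=0$. For the same reason, the expected revenue is $\Rev(\pi)$.

A truthful accurate buyer gets $(1-C)W(s)\ge0$. By reporting $\sH$ she gets at most $\bar u(s)-\varphi(s)=(1-C)W(s)-\Delta$. The fine rules out the remaining deviations in both regimes.
\end{proof}

\subsection{Removing Rent from an Arbitrary Menu}\label{sec:rent}

Fix a Borel set $S$ with $F(S)=q>0$. Let $F_S$ be $F$ conditioned on $S$, let $\E_S$ denote expectation under $F_S$, and write
\[
m_S(M)\triangleq\inf_{s\in S}u_M(s).
\]
We first record what an entry fee achieves.

\begin{lemma}\label{lem:entry}
Every menu $M$ satisfies $\E_S[p_M]+m_S(M)\le\opt(F_S)$. Moreover, some menu $M^+$ has $m_S(M^+)=0$ and $\Rev(M^+)\ge q\,\opt(F_S)$.
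\end{lemma}

\begin{proof}
Add $m_S(M)$ to every price in $M$, restore $(0,0)$, and call the result $M^+$. Each $s\in S$ now has rent $u_M(s)-m_S(M)$ and pays at least $p_M(s)+m_S(M)$. This proves the first claim. For the second, start from a menu that is optimal for $F_S$ and recall that payments outside $S$ are nonnegative.
\end{proof}

An entry fee may lose all revenue from outside $S$. The next lemma, which is the core of the proof, lowers the rent while controlling that loss.

\begin{lemma}[Marking Up and Thinning]\label{lem:core}
Let $T>0$ satisfy $T\ge\opt(F_S)$, and let $y\in(0,1)$. If a menu $M$ has $m_S(M)>yT$, then there are $\eta\in(0,1-y]$ and a menu $M'$ such that
\[
m_S(M')=(1-\eta)\,yT
\qquad\text{and}\qquad
\Rev(M')\ge\Rev(M)+\eta\,(q+y-1)\,T.
\]
\end{lemma}

\begin{proof}
Rescale values and prices so that $T=1$, and put $h=1-y$. Lemma~\ref{lem:entry} gives
\begin{equation}\label{eq:mean}
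\E_S[p_M]\le1-m_S(M)<h.
\end{equation}

\paragraph{Choosing the markup.}
For $\eta\in[0,h]$, define
\[
U_\eta\triangleq(1-\eta)y,\qquad
\delta_\eta\triangleq\frac{\eta y}{(1-\eta)h},\qquad
d_\eta(t)\triangleq\bigl(\eta y-\delta_\eta(t-h)\bigr)^+.
\]
Here $U_\eta$ is the target rent and $d_\eta(t)$ is the markup on an option of price $t$. The slope $\delta_\eta$ increases from $\delta_0=0$ to $\delta_h=1$. Hence $d_\eta(t)$ is nonincreasing in $t$, while $t+d_\eta(t)$ is nondecreasing. Let
\[
a_\eta(v)\triangleq\max_{(x,t)\in M}\bigl[v\cdot x-t-d_\eta(t)\bigr],
\qquad
g(\eta)\triangleq\inf_{s\in S}a_\eta(s)-U_\eta.
\]
The function $g$ is continuous, because $d_\eta(t)$ is continuous in $\eta$ uniformly over the prices in $M$. Also, $g(0)=m_S(M)-y>0$.

We claim that $g(h)\le0$. For every $t\ge0$,
\[
t+d_h(t)+U_h\ \ge\ h+hy+y^2\ =\ 1.
\]
So every $s\in S$ has $W(s)\ge1+g(h)$. If $g(h)>0$, offering every lottery at the price $1+g(h)$ would earn more than $1\ge\opt(F_S)$ from $F_S$, which is impossible.

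Thus $g(\eta)=0$ for some $\eta\in(0,h]$. Fix this $\eta$ and drop the subscripts.

\paragraph{The new menu.}
Let $\alpha(t)=0$ for $t\le\eta h$ and $\alpha(t)=1-\eta h/t$ otherwise. This function is continuous and nondecreasing, with values in $[0,1]$. For each $(x,t)\in M$, the menu $M'$ contains
\[
\text{the \emph{marked-up} copy }\bigl(x,\ t+d(t)\bigr)
\qquad\text{and the \emph{thinned} copy }\bigl(\alpha(t)\,x,\ \alpha(t)\,t\bigr).
\]
The set $M'$ is compact and contains $(0,0)$. The two families are linked by the inequality
\begin{equation}\label{eq:tangent}
\alpha(t)\,\bigl(U+d(t)\bigr)\le U\qquad\text{for all }t\ge0.
\end{equation}
This is clear if $t\le\eta h$ or $d(t)=0$. Otherwise $U+d(t)=y-\delta(t-h)$. On $(\eta h,\infty)$, the function
\[
\frac{U}{\alpha(t)}=U+\frac{U\eta h}{t-\eta h}
\]
is convex, and at $t=h$ it has value $y$ and derivative $-\delta$. It lies above its tangent $y-\delta(t-h)$, which proves~\eqref{eq:tangent}.

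\paragraph{Rents.}
Let $s\in S$. Her best marked-up copy gives utility $a(s)\ge U$. By the definition of $a(s)$ and~\eqref{eq:tangent}, the thinned copy of any $(x,t)$ gives
\[
\alpha(t)(s\cdot x-t)\le\alpha(t)\bigl(a(s)+d(t)\bigr)
=\alpha(t)\bigl(a(s)-U\bigr)+\alpha(t)\bigl(U+d(t)\bigr)\le a(s).
\]
Hence a marked-up copy is optimal for every $s\in S$, and $m_S(M')=\inf_{s\in S}a(s)=U$.

\paragraph{Payments.}
Fix any type $v$ and write $p=p_M(v)$. If $(x,t)\in M$ has $t<p$, then
\[
v\cdot x-t-d(t)\le u_M(v)-d(p),
\qquad
\alpha(t)(v\cdot x-t)\le\alpha(t)\,u_M(v)\le\alpha(p)\,u_M(v).
\]
The right sides are her utilities from the two copies of her original choice. So, within each family, one of her best options is a copy of an option with original price at least $p$.

The new prices $t+d(t)$ and $\alpha(t)t=(t-\eta h)^+$ are nondecreasing in $t$. Every type therefore pays at least $p-\eta h$ in $M'$. A type in $S$ has an optimal marked-up copy, so she pays at least
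\[
p+d(p)\ \ge\ p+\eta y-\delta(p-h).
\]
By~\eqref{eq:mean}, the average payment on $S$ rises by at least $\eta y$. Altogether,
\[
\Rev(M')-\Rev(M)\ \ge\ q\,\eta y-(1-q)\,\eta h\ =\ \eta\,(q+y-1).\qedhere
\]
\end{proof}

The two parts of Theorem~\ref{thm:rent} follow from two choices of $y$.

\begin{proof}[Proof of the bounds in Theorem~\ref{thm:rent}]
(a) The left side equals $\phi\triangleq\sup_M[\Rev(M)-\beta\,m_S(M)]$. Lemma~\ref{lem:entry} gives $\phi\ge q\,\opt(F_S)$, which settles the case $q=1$. Suppose that $q<1$. Take any $T>\phi/q$, so that $T>\opt(F_S)\ge0$, and set $y=(1-q)/(1+\beta)$. Then $q+y-1=-\beta y$.

Let $M$ be optimal for $F$. If $m_S(M)\le yT$, then $\phi\ge\opt(F)-\beta yT$. Otherwise, Lemma~\ref{lem:core} gives the same bound:
\[
\phi\ge\Rev(M')-\beta\,m_S(M')\ge\opt(F)-\eta\beta yT-(1-\eta)\beta yT=\opt(F)-\beta yT.
\]
Letting $T$ decrease to $\phi/q$ yields
\[
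\opt(F)\le\Bigl(1+\frac{\beta(1-q)}{(1+\beta)q}\Bigr)\phi=\frac{q+\beta}{(1+\beta)q}\,\phi.
\]

(b) Let $S=\{v:u_M(v)\ge t\}$, and assume that $q=F(S)>0$. Put $T=\opt(F_S)$. Lemma~\ref{lem:entry} gives $t\le T\le\opt(F)/q$. If $t>(1-q)T$, choose $y$ with $1-q<y<t/T$. Lemma~\ref{lem:core} then produces a menu with strictly more revenue than $M$, a contradiction. Thus $qt\le(1-q)\opt(F)$, which rearranges to the claim.
\end{proof}

\subsection{Worst-Case Robustness}\label{sec:worst}

For $\beta\ge0$, define
\[
\Phi_\beta(s)\triangleq\sup_M\bigl[\Rev(M)-\beta\,u_M(s)\bigr].
\]
This function is bounded and $\beta$-Lipschitz. Extend~\eqref{eq:frontier} continuously by $R_0(C)=1$, so that $R_\beta(C)\ge R^\star(C)$ for all $\beta\ge0$.

\begin{lemma}\label{lem:lagrange}
For all $\beta\ge0$ and $C\in[0,1]$,
\[
\E[\Phi_\beta(s)]+\beta(1-C)\,\E[W(s)]\ \ge\ R_\beta(C)\cdot\opt(F).
\]
\end{lemma}

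\begin{proof}
The case $\beta=0$ is immediate, so let $\beta>0$. Both sides are affine in $C$, and it suffices to check the endpoints.

For $C=0$, use an optimal menu $M$ for every $s$. Since $u_M\le W-p_M$,
\[
\E[\Phi_\beta(s)]\ge\opt(F)-\beta\,\E[u_M(s)]\ge(1+\beta)\opt(F)-\beta\,\E[W(s)].
\]

For $C=1$, let $Q(q)=\inf\{z:\P[\Phi_\beta(s)\le z]\ge q\}$ for $q\in(0,1)$. The set $\{s:\Phi_\beta(s)\le Q(q)\}$ has probability at least $q$. The bound in Theorem~\ref{thm:rent}(a) increases with that probability, so $Q(q)\ge\frac{(1+\beta)q}{q+\beta}\opt(F)$. Therefore
\[
\E[\Phi_\beta(s)]=\int_0^1Q(q)\dd q
\ge(1+\beta)\Bigl(1-\beta\ln\bigl(1+\tfrac1\beta\bigr)\Bigr)\opt(F)
=R_\beta(1)\cdot\opt(F).\qedhere
\]
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:main}]
The set of policies is convex and weakly compact. On this set, $\Rev$ is affine and upper semicontinuous, and $\Rent$ is affine and continuous. Hence
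\[
\mathcal K\triangleq\{(a,b)\in\R^2:\ a\le\Rev(\pi)\text{ and }b\ge\Rent(\pi)\text{ for some policy }\pi\}
\]
is closed and convex. By Lemma~\ref{lem:implement}, it suffices to show that $\mathcal K$ contains
\[
(a^\star,b^\star)\triangleq\bigl(R^\star(C)\,\opt(F),\ (1-C)\,\E[W(s)]\bigr).
\]
Suppose it does not. Strict separation gives numbers $\lambda,\beta$ with
\[
\lambda a^\star-\beta b^\star>\sup_{(a,b)\in\mathcal K}(\lambda a-\beta b).
\]
The supremum is finite, which forces $\lambda,\beta\ge0$. The no-trade menu shows that $(0,0)\in\mathcal K$. Since $b^\star\ge0$, we must have $\lambda>0$, and we normalize $\lambda=1$.

The supremum is at least $\E[\Phi_\beta(s)]$. To see this, partition $V$ into finitely many Borel cells of diameter at most $\epsilon$. On each cell, use a menu that comes within $\epsilon$ of $\Phi_\beta$ at one point of the cell. By the Lipschitz bounds, it comes within $(1+2\beta)\epsilon$ throughout the cell. Now let $\epsilon\to0$.

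We obtain $a^\star>\E[\Phi_\beta(s)]+\beta b^\star$, contradicting Lemma~\ref{lem:lagrange}.
\end{proof}

\paragraph{Mixtures of the two regimes.}
If $F$ has no atoms, the buyer need not know her regime. In Lemma~\ref{lem:implement}, ask only for a type, and treat the report as $\sA$ exactly when it equals $s$. Under hallucination a match has probability zero, so truthful reporting remains optimal and IR conditional on either regime. It is therefore optimal under every belief about the regime. If the signal is accurate with probability $\gamma$, independently of $v\sim F$, the revenue is at least $\gamma C\,\E[W(v)]+(1-\gamma)R^\star(C)\opt(F)$. The seller does not need to know $\gamma$.

\subsection{Tight Instances}\label{sec:hard}

All tight instances have one item. We use a standard consequence of Myerson's characterization~\cite{Myerson}. Suppose that values are nonnegative and $z$ is the highest one. For every IC and IR mechanism without a signal, there is a measure $\lambda$ on $[0,z]$ of mass at most one such that
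\begin{equation}\label{eq:myerson}
\text{revenue}\le\int t\,\P[v\ge t]\dd\lambda(t),
\qquad
\text{rent of type }z\ge\int(z-t)\dd\lambda(t).
\end{equation}

For Theorem~\ref{thm:rent}(a), let the value be $z=(1+\beta)/(q+\beta)$ with probability $q$ and $1$ otherwise, and take $S=\{z\}$. Then $\opt(F)=1$, and $t\,\P[v\ge t]-\beta(z-t)\le qz$ for all $t\le z$. By~\eqref{eq:myerson}, equality holds in (a). For (b), let the value be $1+t$ with probability $1/(1+t)$ and $1$ otherwise, and post the price $1$.

For the frontier we use the priors of~\cite{TTW}. We include a short proof because Section~\ref{sec:multi} needs finitely supported versions. For $\beta>0$, let $\bar v=1+1/\beta$, and define $F_\beta$ on $[1,\bar v]$ by $t\,\P[v\ge t]=\beta(\bar v-t)$. Its optimal revenue is $1$, and its mean is $\mu_\beta=(1+\beta)\ln(1+1/\beta)$.

\begin{lemma}\label{lem:hard}
Let the prior be $F_\beta$, or be obtained by rounding its values down to a finite grid containing $1$. Every IC and IR mechanism satisfies
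\[
\E[p(s,v,\sH)]+\beta\,\E[p(s,s,\sA)]\le1+\beta.
\]
\end{lemma}

\begin{proof}
Let $z\le\bar v$ be the top of the support, and let $u$ be the expected utility of the hallucinatory type $z$. An accurate type $s\le z$ can report $(z,\sH)$, so
\[
s-p(s,s,\sA)\ \ge\ z\,x(s,z,\sH)-p(s,z,\sH)-(z-s).
\]
Taking expectations gives $\E[p(s,s,\sA)]\le z-u$. Averaged over $s$, the rule for reports with regime $\sH$ is an IC and IR mechanism without a signal. Since $t\,\P[v\ge t]\le\beta(\bar v-t)$ on $[0,z]$, \eqref{eq:myerson} bounds its revenue by $\beta(u+\bar v-z)$. The expression in the lemma is thus at most $\beta\bar v=1+\beta$.
\end{proof}

A $C$-consistent and $R$-robust mechanism for $F_\beta$ must therefore have $R\le1+\beta-\beta C\mu_\beta=R_\beta(C)$. This completes the proof of Theorem~\ref{thm:main}.

\section{Multiple Bidders (Theorems~\ref{thm:bayes} and~\ref{thm:perfect})}\label{sec:multi}

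In a finite downward-closed environment, each of finitely many bidders $i$ has a finite outcome set $\Omega_i$ and a null outcome $\bot$ of value zero. Her type space $V_i\subset\R^{\Omega_i}$ is finite, has at least two elements, and carries a full-support prior $F_i$. The feasible outcome profiles form a nonempty set that is closed under replacing any coordinate by $\bot$. Types and signals are independent across bidders, and the seller keeps all signals private.

As before, we fine a report $(v',\sA)$ with $v'\ne s_i$. A hallucinatory bidder misses the signal with probability bounded away from zero, so a large enough fine deters every false report with regime $\sA$. We do not revisit these deviations.

The new difficulty is that changing one bidder's menu changes her choices, and hence the competition faced by the others. We will sell each bidder \emph{roles} in a simulation of the informed mechanism, subject to supply constraints that preserve the distribution of roles.

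\subsection{One Buyer with Limited Supply}

Fix a finite type set $V$ with prior $F$, a finite set $J$ of outcomes with lottery set $X$, and a valuation $\hat v\in\R^J$ for each $v\in V$. A \emph{family} specifies, for each $s\in V$, an IC and IR mechanism $(x_s(\cdot),p_s(\cdot))$ without a signal. Write $u_s(v)=\hat v\cdot x_s(v)-p_s(v)$. Families form a polyhedron.

We use linear programming duality in the following form. If the program $\max\{\ell(z):z\in\mathcal P,\ Bz\le b\}$ over a polyhedron $\mathcal P$ is feasible and bounded, then for some $c\ge0$ its value equals $\sup_{z\in\mathcal P}[\ell(z)+c\cdot(b-Bz)]$.

For supply constraints, the multipliers $c$ act as production costs. A menu for the valuations $\hat v-c$ becomes a mechanism for $\hat v$ when each option $(x,t)$ is sold at price $t+c\cdot x$, and rents are unchanged. Let $\opt^c$, $W^c$, and $\Phi_\beta^c$ refer to the valuations $\hat v-c$. Every IC and IR mechanism $(x^0,p^0)$ for $\hat v$ satisfies
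\begin{equation}\label{eq:cost}
\opt^c\ge\E[p^0(v)-c\cdot x^0(v)].
\end{equation}

\begin{lemma}[Half the Revenue from Half the Supply]\label{lem:half}
For every IC and IR mechanism $(x^0,p^0)$, there is a family with $u_s(s)=0$ for all $s$ and
\[
\E[x_s(v)]\le\tfrac12\,\E[x^0(v)]\ \text{ coordinatewise},
\qquad
\E[p_s(v)]\ge\tfrac12\,\E[p^0(v)].
\]
\end{lemma}

\begin{proof}
Maximize $\E[p_s(v)]$ over families that satisfy $u_s(s)=0$ and the supply constraint. No trade is feasible, and IR bounds the objective. Dualize the supply constraint with multiplier $c$, and apply Proposition~\ref{prop:spend} to an optimal menu for $\hat v-c$. The value of the program is at least $\frac12\opt^c+\frac12\,c\cdot\E[x^0(v)]$. By~\eqref{eq:cost}, this is at least $\frac12\E[p^0(v)]$.
\end{proof}

\begin{lemma}[Sharing Supply between Regimes]\label{lem:share}
Let $\gamma\in(0,1)$, let $(x^0,p^0)$ be IC and IR, and let $\xi^0:V\to X$ be arbitrary. Put
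\[
b\triangleq(1-\gamma)\,\E[x^0(v)]+\gamma\,\E[\xi^0(s)],
\qquad
\Gamma\triangleq(1-\gamma)\,\E[p^0(v)]+\gamma\,\E[\hat s\cdot\xi^0(s)].
\]
There are a family and a map $\xi:V\to X$ such that
\begin{align}
(1-\gamma)\,\E[x_s(v)]+\gamma\,\E[\xi(s)]&\le b,\label{eq:supply}\\
(1-\gamma)\,\E[p_s(v)]+\gamma\,\E[\hat s\cdot\xi(s)-u_s(s)]&\ge\rho(\gamma)\,\Gamma.\label{eq:value}
\end{align}
\end{lemma}

\begin{proof}
Set $\beta=\gamma/(1-\gamma)$ and $\rho=\rho(\gamma)$. Then $1/\rho=1/(1+\beta)+\beta\ln(1+1/\beta)$, which says that $R_\beta(\rho)=\rho$. Also $\rho\le1$, because $\ln(1/\gamma)\ge1-\gamma$.

Maximize the left side of~\eqref{eq:value} subject to~\eqref{eq:supply}. This program is feasible and bounded. After we dualize~\eqref{eq:supply} with multiplier $c\ge0$, the menu and the lottery $\xi(s)$ can be chosen separately for each $s$. So the value is at least
\begin{align*}
(1-\gamma)\bigl(\E[\Phi^c_\beta]+\beta\,\E[W^c]\bigr)+c\cdot b
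&\ge\rho\,\bigl((1-\gamma)\opt^c+\gamma\,\E[W^c]\bigr)+c\cdot b\\
&\ge\rho\,(\Gamma-c\cdot b)+c\cdot b\ \ge\ \rho\,\Gamma.
\end{align*}
The first inequality is Lemma~\ref{lem:lagrange} with $C=\rho$. The second uses~\eqref{eq:cost} and $W^c(s)\ge(\hat s-c)\cdot\xi^0(s)$.
\end{proof}

\subsection{Known Accuracy Probabilities}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Fix an optimal BIC and interim IR mechanism of the informed seller. The roles of bidder $i$ are the pairs $(w,r)\in J_i\triangleq V_i\times\{\sA,\sH\}$. Role $(w,r)$ is a truthful bidder of type $w$ in regime $r$. Its simulated signal is $w$ if $r=\sA$ and a fresh draw from $F_i$ otherwise. Let $\nu_i(w,\sA)=\gamma_iF_i(w)$ and $\nu_i(w,\sH)=(1-\gamma_i)F_i(w)$.

Suppose that the other roles are drawn independently from $\nu_{-i}$. Let $\hat v(j)$ be the expected value, to type $v$, of the outcome assigned to role $j$, and let $\hat p(j)$ be that role's expected payment. Writing $e_j$ for the unit vector of role $j$, put
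\[
x^0(v)=e_{(v,\sH)},\qquad p^0(v)=\hat p(v,\sH),\qquad \xi^0(s)=e_{(s,\sA)}.
\]
The pair $(x^0,p^0)$ is IC and IR for the valuations $\hat v$. Apply Lemma~\ref{lem:share} with $\gamma=\gamma_i$. Its supply vector is $b=\nu_i$. By interim IR for accurate types, its benchmark $\Gamma_i$ is at least bidder $i$'s expected payment to the informed seller. That payment is nonnegative: otherwise the informed seller would gain by simulating bidder $i$ and withholding her outcome.

\paragraph{The mechanism.}
Let $s$ be bidder $i$'s signal. If she reports $(v,\sH)$, she pays $p_s(v)$ and draws a role from the lottery $x_s(v)$. If she reports $(s,\sA)$, she pays $\hat s\cdot\xi(s)-u_s(s)$ and draws a role from $\xi(s)$. Any other report is fined and draws no role.

If she draws no role, she receives $\bot$ and a dummy takes her place. The dummy's role is drawn in proportion to the slack in~\eqref{eq:supply}, or arbitrarily if there is no slack. All these draws are independent across bidders. The seller runs the informed mechanism on the roles, and each bidder who drew a role receives its outcome. This is feasible by downward closure.

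\paragraph{Incentives and revenue.}
Since $\nu_i$ has mass one, the total slack equals the probability that a truthful bidder draws no role. Under truthful reporting, the roles in the simulation are therefore independent with laws $\nu_i$. Hence role $j$ is indeed worth $\hat v(j)$ to type $v$.

For every signal $s$, a hallucinatory bidder faces the IC and IR mechanism $(x_s,p_s)$. An accurate bidder gets $u_s(s)\ge0$ from the truth and at most $u_s(s)$ from any report with regime $\sH$. So the mechanism is BIC and interim IR. By~\eqref{eq:value}, its revenue is at least $\sum_i\rho(\gamma_i)\Gamma_i$, which proves the guarantee.

\paragraph{Optimality.}
Take one bidder with a rounded prior from Lemma~\ref{lem:hard}, where $\beta=\gamma/(1-\gamma)$. Every mechanism earns at most $(1-\gamma)(1+\beta)=1$. As the grid is refined, the informed revenue tends to $1-\gamma+\gamma\mu_\beta=1/\rho(\gamma)$.
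\end{proof}

\subsection{Arbitrary Sets of Accurate Signals}

In a scenario $\sigma=(A,v_A)$, each bidder $i\in A$ has the fixed type $v_i$ and signal $s_i=v_i$. Each bidder $i\notin A$ has a type and a signal drawn independently from $F_i$. A mechanism is BIC and interim IR \emph{in every scenario} if these constraints hold when the bidders know $\sigma$ and the seller does not. By averaging, they also hold when a bidder is uncertain about the others' part of the scenario.

An informed mechanism for $\sigma$ chooses outcomes for all bidders and is BIC and interim IR for those outside $A$. It can charge the bidders in $A$ their full values, so it earns $W_A+P$. For a set $B$ of bidders outside $A$, let $\opt(\sigma,B)$ be the optimal informed revenue when only $A\cup B$ is present. We prove a slightly stronger guarantee than stated: our mechanism earns at least $\E_B[\opt(\sigma,B)]$, where $B$ contains each bidder outside $A$ independently with probability $1/2$.

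\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Fix $\sigma$, and give each $i\notin A$ the roles $V_i\cup\{\text{absent}\}$. Let $\nu_i$ put mass $1/2$ on ``absent'' and mass $F_i(w)/2$ on each $w\in V_i$. Given a profile of roles, let $\mathcal N_\sigma$ run a mechanism attaining $\opt(\sigma,B)$, where $B$ is the set of bidders whose role is not ``absent.'' When roles are drawn independently from the $\nu_i$, it earns $\E_B[\opt(\sigma,B)]$.

For $w\in V_i$, define the interim value $\hat v(w)$ and payment $\hat p(w)$ in $\mathcal N_\sigma$ as in the previous proof. The mechanism $v\mapsto(e_v,\hat p(v))$ is IC and IR, since its constraints are averages of those for the sets $B\ni i$. Lemma~\ref{lem:half} gives a family for each pair $(\sigma,i)$. It has $u_s(s)=0$ and uses role $w$ with probability at most $F_i(w)/2$. It earns at least $\frac12\E[\hat p(v)]$, which is bidder $i$'s expected payment in $\mathcal N_\sigma$.

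\paragraph{The mechanism.}
If some report $(v_i',\sA)$ has $v_i'\ne s_i$, fine that bidder and cancel all trade. Otherwise, the reports with regime $\sA$ define a scenario $\sigma=(A,v_A)$. Each bidder outside $A$ pays and draws a role according to her family for $\sigma$. If she draws no role, she receives $\bot$, and a dummy role is drawn in proportion to the unused part of $\nu_i$, including ``absent.'' Run $\mathcal N_\sigma$ on the roles. The bidders who drew roles and the bidders in $A$ receive their outcomes, and the latter pay their reported values for them.

\paragraph{Incentives and revenue.}
Under truthful reporting, the roles are independent with laws $\nu_i$. For each signal, a bidder outside $A$ thus faces an IC and IR mechanism. A truthful bidder $i\in A$ gets utility zero. If she reports $\sH$, the reported scenario becomes $\sigma'=(A\setminus\{i\},v_{A\setminus\{i\}})$. The bidders outside $A$ still have independent types and signals, so their roles have the laws prescribed for $\sigma'$. Her utility is then at most $u_{s_i}(s_i)=0$, computed in her family for $\sigma'$. This proves BIC and interim IR.

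Every bidder pays at least her expected payment in $\mathcal N_\sigma$, so the revenue is at least $\E_B[\opt(\sigma,B)]$. Now take any informed mechanism for $\sigma$, with expected payments $P_i$ for $i\notin A$. Simulating the absent bidders and withholding their outcomes shows that $\opt(\sigma,B)\ge W_A+\sum_{i\in B}P_i$. The expectation of the right side is $W_A+P/2$.

\paragraph{Optimality.}
With one bidder, a guarantee of $W_A+RP$ implies $1$-consistency and $R$-robustness. Applying Lemma~\ref{lem:hard} on finer and finer grids gives $R\le R_\beta(1)$, which tends to $1/2$ as $\beta\to\infty$.
\end{proof}

\section{Conclusion}

For one buyer, the worst-case cost of an unreliable signal does not depend on what is being sold. The reason is that a guarantee for trading revenue against rent can be obtained from the prices of a menu alone. Because this guarantee survives arbitrary production costs, it also survives supply constraints, and so it carries over to auctions. Several questions remain.
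\begin{itemize}
\item With several multidimensional bidders and no accuracy probabilities, we establish only the endpoint $C=1$ of the frontier. Can one mechanism earn $C\,W_A+R^\star(C)\,P$ in every scenario when $0<C<1$?
\item Our auctions are Bayesian incentive compatible. It is open whether similar guarantees hold for multidimensional bidders when truthful reporting must be optimal against all reports of the others.
\item Our accurate signals reveal the whole type exactly. Signals that are only approximately correct would require a different way to verify the buyer's claim about her regime.
\end{itemize}

\end{document}
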